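# A Triangle-Inequality Proof of Error Bounds for Strongly Monotone and Lipschitz Continuous Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the lower and upper error bounds of Khanh and Minh for strongly monotone and Lipschitz continuous variational inequalities on closed convex subsets of a real Hilbert space. Both bounds come from the triangle inequality, applied after a reflection in the feasible set. The same estimate proves their two univariate theorems without case analysis, and shows that their univariate lower bound for Lipschitz continuous mappings does not require a unique solution. It also gives the best constants that depend only on the modulus of strong monotonicity and the Lipschitz constant. These constants are attained in the plane.

**Keywords** Variational inequality, strong monotonicity, Lipschitz continuity, natural residual, reflection, error bound

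**Mathematics Subject Classification (2010)** 47H05, 47H09, 47J20.

## 1 Introduction

An error bound for a variational inequality (VI) compares the unknown distance from a test point to the solution with a computable residual. Upper bounds justify stopping rules and lead to convergence rates, while lower bounds show when a test point is still inaccurate. A general account is given in [3, Chapter 6].

For a strongly monotone mapping with modulus $\gamma$ and Lipschitz constant $L$, Pang [10] bounded the error by $(L+1)/\gamma$ times the norm of the natural residual. Two-sided bounds for linear complementarity problems with a P-matrix were obtained by Mathias and Pang [9]; see also [2]. Khanh and Minh [6, Theorem 3.1] lowered Pang's constant and added a lower error bound. On the real line, they also proved an upper bound for continuous strongly monotone mappings, and a lower bound for Lipschitz continuous mappings whose VI has a unique solution [6, Theorems 3.2 and 3.3]. A later bound in terms of the normal map, for continuous strongly pseudomonotone mappings, is given in [5].

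The only proof of [6, Theorem 3.1] known to us is the original one. It adds two variational inequalities, expands the sum and estimates it term by term, completes a square, and checks the sign of a discriminant. Each univariate theorem then receives a separate and much longer proof, which treats four types of intervals, with subcases.

In this paper, all three theorems are derived from one estimate, which needs no assumption on the mapping: twice the norm of the residual lies between $a-b$ and $a+b$, where $a$ and $b$ are the lengths of the increments of $I+F$ and $I-F$ between the solution and the test point. For the main theorem it then suffices to bound $a+b$, and there is no quadratic inequality in the residual to solve. On the real line, the case analysis disappears. A more careful bound on $a+b$ gives the optimal constants, which are strictly better than those of [6] when $\gamma<L$.

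The ingredients are classical. Like [6, 10], we start from the characterization of the projection. Reflections and the comparison of $I+F$ with $I-F$ come from the analysis of splitting methods by Lions and Mercier [8], whose rate was sharpened by Giselsson [4]. Our contribution is to apply them to the natural residual. We use only the projection theorem, Banach's contraction principle and, on the real line, the intermediate value theorem.

## 2 Preliminaries

Let $H$ be a real Hilbert space, for instance $\mathbb{R}^n$. Let $K\subset H$ be nonempty, closed and convex, and let $F:K\to H$. A point $u^*\in K$ solves $\mathrm{VI}(K,F)$ if

$$\langle F(u^*),u-u^*\rangle\ge 0,\quad \forall u\in K. \tag{1}$$

The mapping $F$ is *strongly monotone* with modulus $\gamma>0$ if

$$\langle F(u)-F(v),u-v\rangle\ge\gamma\|u-v\|^2,\quad\forall u,v\in K, \tag{2}$$

and *Lipschitz continuous* with constant $L>0$ if

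$$\|F(u)-F(v)\|\le L\|u-v\|,\quad\forall u,v\in K. \tag{3}$$

By the projection theorem (see [1, Theorem 3.16] or [7, Chapter I]), the metric projection $P_K(x)$ of $x\in H$ is the unique point $p\in K$ such that

$$\langle x-p,y-p\rangle\le 0,\quad\forall y\in K. \tag{4}$$

Comparing (1) with (4), we see that, for any $\lambda>0$,

$$u^*\text{ solves }\mathrm{VI}(K,F)\iff u^*=P_K(u^*-\lambda F(u^*)). \tag{5}$$

Thus the *natural residual* $r(u):=u-P_K(u-F(u))$ vanishes exactly at the solutions.

The *reflection* $S:=2P_K-I$ is well known to be nonexpansive. Indeed, with $p=P_K(x)$ and $q=P_K(y)$, (4) gives

$$\|x-y\|^2-\|S(x)-S(y)\|^2=4\langle x-p,p-q\rangle+4\langle y-q,q-p\rangle\ge0 .$$

Hence $P_K=(I+S)/2$ is nonexpansive as well.

Given a solution $u^*$ and a point $u\in K$, we write throughout

$$e:=u-u^*,\qquad g:=F(u)-F(u^*),\qquad a:=\|e+g\|,\qquad b:=\|e-g\|.$$

**Lemma 2.1** *For any mapping $F:K\to H$, any solution $u^*$ of $\mathrm{VI}(K,F)$ and any $u\in K$,*

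$$a-b\le 2\|r(u)\|\le a+b. \tag{6}$$

*Proof.* By definition, $S(u-F(u))=u+F(u)-2r(u)$. Subtract the same identity at $u^*$, where $r$ vanishes. Since $S$ is nonexpansive, $\|e+g-2r(u)\|\le\|e-g\|$. The triangle inequality gives (6). □

## 3 Main results

The first theorem is [6, Theorem 3.1], including the extension to Hilbert spaces noted in [6, Section 4]. With

$$M:=\frac{L+1+\sqrt{(L+1)^2-4\gamma}}{2},$$

the two constants of [6] are

$$\frac{M}{\gamma}=\frac{L+1}{2\gamma}+\sqrt{\left(\frac{L+1}{2\gamma}\right)^2-\frac1\gamma},\qquad \frac1M=\frac{L+1}{2\gamma}-\sqrt{\left(\frac{L+1}{2\gamma}\right)^2-\frac1\gamma}.$$

The second equality holds because the two right-hand sides have product $1/\gamma$.

**Theorem 3.1** *Let $K\subset H$ be closed and convex with more than one element, and let $F:K\to H$ satisfy (2) and (3). Then $\mathrm{VI}(K,F)$ has a unique solution $u^*$, and*

$$\frac1M\,\|r(u)\|\le\|u-u^*\|\le\frac M\gamma\,\|r(u)\|,\quad\forall u\in K. \tag{7}$$

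*Proof.* Existence and uniqueness follow by the classical contraction argument. For $\lambda=\gamma/L^2$, the self-map $T:=P_K\circ(I-\lambda F)$ of $K$ satisfies

$$\|T(u)-T(v)\|^2\le\|u-v-\lambda(F(u)-F(v))\|^2\le(1-\gamma^2/L^2)\|u-v\|^2 .$$

It therefore has exactly one fixed point, which by (5) is the unique solution.

The bounds are trivial at $u^*$, so let $u\ne u^*$. By (3) and (2),

$$a\le(L+1)\|e\|,\qquad a^2-b^2=4\langle e,g\rangle\ge4\gamma\|e\|^2.$$

Hence $b^2\le((L+1)^2-4\gamma)\|e\|^2$, so $M$ is real and $a+b\le 2M\|e\|$. The two halves of (6) now give

$$\|r(u)\|\le M\|e\|,\qquad 4\gamma\|e\|^2\le(a+b)(a-b)\le 4M\|e\|\,\|r(u)\|, \tag{8}$$

which is (7). □

**Remark 3.1**

a) Once a solution is known to exist, (2) and (3) are used only for the pair $(u,u^*)$. The proof thus covers the variant in [6, Remark 3.1(a)], where Lipschitz continuity is weakened to calmness at $u^*$.

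b) The number $M$ enters (8) only through the inequality $a+b\le2M\|e\|$. The crude estimate $b\le a\le(L+1)\|e\|$ gives Pang's constant, and the best estimate gives Theorem 3.4 below.

c) Geometrically, the proof of Lemma 2.1 places $r(u)$ in the closed ball that has the segment $[e,g]$ as a diameter. Inequality (6) bounds the distance from the origin to the points of this ball. When $H=\mathbb{R}$, the ball is the segment itself, a fact used coordinatewise for complementarity problems in [2].

When $H=\mathbb{R}$, we have

$$a+b=2\max\{|e|,|g|\},\qquad\text{and}\qquad a-b=2\min\{|e|,|g|\}\ \text{ if } eg\ge0. \tag{9}$$

Each half of (6) then gives one of the univariate theorems of [6].

**Theorem 3.2** *Let $K\subset\mathbb{R}$ be nonempty, closed and convex, and let $F:K\to\mathbb{R}$ be continuous and satisfy (2). Then $\mathrm{VI}(K,F)$ has a unique solution $u^*$, and*

$$|u-u^*|\le\max\{1,1/\gamma\}\,|r(u)|,\quad\forall u\in K.$$

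*Proof.* For any solution $u^*$, (2) gives $eg\ge0$ and $|g|\ge\gamma|e|$. By (6) and (9),

$$|r(u)|\ge\min\{|e|,|g|\}\ge\min\{1,\gamma\}\,|e|.$$

This proves the bound, and hence uniqueness.

For existence, consider Robinson's normal map [11], $h(x):=F(P_K(x))+x-P_K(x)$, which is continuous on $\mathbb{R}$. For $x>y$, the number $t:=P_K(x)-P_K(y)$ lies in $[0,x-y]$, so

$$h(x)-h(y)\ge\gamma t+(x-y-t)\ge\min\{1,\gamma\}(x-y).$$

Hence $h$ has a zero $x$. The point $u^*:=P_K(x)$ satisfies $u^*-F(u^*)=x$, so it is a solution by (5). □

The next statement is [6, Theorem 3.3] without its uniqueness assumption.

**Theorem 3.3** *Let $K\subset\mathbb{R}$ be nonempty, closed and convex, and let $F:K\to\mathbb{R}$ satisfy (3). Then, for every solution $u^*$ of $\mathrm{VI}(K,F)$,*

$$\min\{1,1/L\}\,|r(u)|\le|u-u^*|,\quad\forall u\in K.$$

*Proof.* By (6), (9) and (3), $|r(u)|\le\max\{|e|,|g|\}\le\max\{1,L\}\,|e|$. □

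Finally, we show that Lemma 2.1 leads to the best constants. This is not needed for the preceding proofs. Under the assumptions of Theorem 3.1, the Cauchy–Schwarz inequality gives $\gamma\le L$, so we may put

$$M_*:=\frac{\sqrt{1+L^2+2\gamma}+\sqrt{1+L^2-2\gamma}}{2}.$$

Comparing the radicands with $(L+1)^2$ and $(L+1)^2-4\gamma$ shows that $M_*\le M$, with equality only if $\gamma=L$. The scaled rotation in the proof below is the one used in [4, Section 6.1] to show tightness of a Douglas–Rachford rate.

**Theorem 3.4** *Under the assumptions of Theorem 3.1,*

$$\frac1{M_*}\,\|r(u)\|\le\|u-u^*\|\le\frac{M_*}\gamma\,\|r(u)\|,\quad\forall u\in K. \tag{10}$$

*Whenever $0<\gamma\le L$, each inequality in (10) is an equality for some such problem in $\mathbb{R}^2$ and some $u\in K\setminus\{u^*\}$.*

*Proof.* Put $s:=1+L^2$. We have $a^2+b^2=2\|e\|^2+2\|g\|^2\le2s\|e\|^2$ and $a^2-b^2\ge4\gamma\|e\|^2$. Therefore

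$$(a+b)^2=a^2+b^2+\sqrt{(a^2+b^2)^2-(a^2-b^2)^2}\le\left(2s+2\sqrt{s^2-4\gamma^2}\right)\|e\|^2=4M_*^2\|e\|^2,$$

and (10) follows as in (8).

For the examples, let

$$A:=\begin{pmatrix}\gamma&-\sigma\\ \sigma&\gamma\end{pmatrix},\qquad \sigma:=\sqrt{L^2-\gamma^2},\qquad e:=(1,0),\qquad g:=Ae.$$

Then $A$ satisfies (2) and (3), while $a=\sqrt{s+2\gamma}$ and $b=\sqrt{s-2\gamma}$. For $\varepsilon\in\{1,-1\}$, put

$$d:=\frac{a+\varepsilon b}{2a}(e+g),\qquad w:=d-g,\qquad K:=\{x\in\mathbb{R}^2:\varepsilon\langle w,x\rangle\ge0\}.$$

The equality $\|e+g-2d\|=\|e-g\|$ means that $\langle w,e-d\rangle=0$. Moreover,

$$2\varepsilon\langle w,e+g\rangle=ab+\varepsilon\langle e-g,e+g\rangle\ge0$$

by the Cauchy–Schwarz inequality. As $d$ is a positive multiple of $e+g$, we get $\varepsilon\langle w,e\rangle=\varepsilon\langle w,d\rangle\ge0$. Thus $K$ contains $0$, $e$ and $e-d$. We take $u=e$.

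- If $\varepsilon=1$, let $F(x):=Ax+w$. Then $u^*=0$ and $e-F(e)=e-d\in K$. Hence $r(e)=d$, whose norm is $(a+b)/2=M_*$.

- If $\varepsilon=-1$, let $F(x):=Ax$. Then $u^*=0$ and $e-F(e)=(e-d)+w$, whose projection is $e-d$ by (4). Hence $r(e)=d$, whose norm is $(a-b)/2=\gamma/M_*$.

Since $\|u-u^*\|=1$, these examples give equality on the left and on the right of (10), respectively. □

## 4 Conclusions

The three error bound theorems of Khanh and Minh follow from the single estimate (6), which is the triangle inequality applied after a reflection. For strongly monotone and Lipschitz continuous VIs in real Hilbert spaces, the same estimate gives the constants $1/M_*$ and $M_*/\gamma$. Examples in the plane show that no better constants depending only on $\gamma$ and $L$ exist.
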